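\documentclass{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}[1][Proof]{\par\vskip0.2cm\noindent{\bf #1.} }{\hspace{0.2cm}$\square$\par\vskip0.2cm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}

\title{Convergence of unsymmetric Kansa collocation:\\ random points and MultiQuadrics\\ with growing shape parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that Kansa's original method (MultiQuadrics, centers equal to collocation points, no oversampling) converges almost surely in $H^1$ for the Dirichlet problem of the Poisson equation with smooth data, on any bounded Lipschitz domain of $\R^d$, $d\ge2$. The $n$ interior points are i.i.d.\ with a positive Lipschitz density, the shape parameter satisfies $n^\gamma\le\varepsilon=o(n)$ for some $\gamma>1/d$, and the boundary points are sufficiently dense and not too close to other centers. The error is $O(\sqrt{\varepsilon/n})$ for solutions in $H^{(d+1)/2}$, and $o(n)$ cannot be replaced by $O(n)$. The proof also gives deterministic conditions on the centers and the shape parameter that guarantee invertibility and convergence.
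\end{abstract}

\vskip0.3cm
\noindent{\small{\bf 2020 AMS subject classification:} 65D12, 65N12, 65N35.}

\section{Introduction}

The method proposed by Kansa \cite{K90} places a MultiQuadric (MQ) at each collocation point and solves the resulting square unsymmetric system. Hon and Schaback \cite{HS01} showed that this system can be singular, and Fasshauer \cite{F07} records as open the problem of finding conditions on the centers that exclude this. The available convergence theory modifies the method, by taking more collocation points than centers \cite{S07,CLS18} or by selecting new collocation points from an oversampled set \cite{HNW25}. Stability of the square scheme is known for special operators on spheres, where there is no boundary; cf.\ the discussion in \cite{HNW25}. For boundary value problems, the recent paper \cite[Remark 4.2]{ABKM26} still has to assume both its invertibility and its convergence rate.

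Cavoretto, Dell'Accio, De Rossi, Sommariva and Vianello \cite{CDDSV24} approached the problem through randomness. They proved that MQ and Inverse MQ Kansa matrices for the Poisson equation are almost surely (a.s.) nonsingular when the interior points are independent and identically distributed (i.i.d.). Related results cover Thin-Plate Splines \cite{DASV24}, Gaussians \cite{SV24} and random fictitious centers \cite{MSV25}. These proofs show that an analytic determinant does not vanish identically. They leave open whether the computed function has anything to do with the solution of the PDE.

Here we prove that random MQ Kansa collocation \emph{converges}, on every bounded Lipschitz domain in dimension $d\ge2$, when the shape parameter $\varepsilon$ lies between $n^\gamma$, $\gamma>1/d$, and $o(n)$, where $n$ is the number of interior points. No interior point is moved or discarded, no polynomial is appended, and the inverse matrix is polynomially bounded. The density must be positive and Lipschitz, and the boundary points must satisfy a fill distance and a separation condition. The result follows from a deterministic theorem, which gives an answer to the question in \cite{F07} and also covers grids of step $h$ in the stationary scaling $\varepsilon=\Lambda/h$, with $\Lambda$ large. We do not treat fixed $\varepsilon$ or Inverse MQ, and our constants are not explicit.

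The reason for convergence is that, in this range, the unsymmetric scheme is a small perturbation of a regularized Galerkin method. The Laplacian of a MQ has a spike at its center. When the equations are summed against a function vanishing at the boundary centers, the spikes produce $\varepsilon/n$ times the native space form of the MQ, up to a constant, while the remaining terms produce the Dirichlet form. The two have the same sign. That a spike in a kernel acts as a ridge parameter is known in regression \cite{HHLS23}. We also use Fourier localization in the manner of Ingham and of Narcowich and Ward, local polynomial reproduction (for both cf.\ \cite{W05}), and Schatz's duality argument \cite{S74}.

\section{Convergence of random MQ Kansa collocation}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain, and let $\sigma$ be a probability density on $\Omega$, Lipschitz and strictly positive on $\overline\Omega$. Put $\tau=(d+1)/2$. We denote by $u\in H^1(\Omega)$ the solution of
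\begin{equation}\label{pde}
\Delta u=f\ \text{ in }\Omega\;,\qquad u=g\ \text{ on }\partial\Omega\;,
\end{equation}
where $f\in C_c^\infty(\R^d)$ and $g\in H^\tau(\R^d)\subset C(\R^d)$. These assumptions hold throughout.

Given distinct centers $\cP=\{P_1,\dots,P_n\}\subset\Omega$ and $\cQ=\{Q_1,\dots,Q_m\}\subset\partial\Omega$, with $N=n+m$, Kansa's method seeks
$$
u_N\in\mbox{span}\{\phi_z:\ z\in\cP\cup\cQ\}\;,\qquad \phi_z(x)=\sqrt{1+\varepsilon^2|x-z|^2}\;,
$$
such that
\begin{equation}\label{coll}
\Delta u_N=f\ \text{ on }\cP\;,\qquad u_N=g\ \text{ on }\cQ\;.
\end{equation}
The matrix of this system is
$$
K_n=\begin{pmatrix}\Delta\phi_{P_j}(P_i)&\Delta\phi_{Q_j}(P_i)\\ \phi_{P_j}(Q_i)&\phi_{Q_j}(Q_i)\end{pmatrix}\in\R^{N\times N}\;.
$$
The relevant small parameter and the corresponding length are
$$
\lambda=\varepsilon/n\;,\qquad \ell=\lambda^{1/(d-1)}\;.
$$
The error will be bounded by
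$$
\mathcal E_M(\lambda)=\inf_w\left\{\|u-w\|_{H^1(\Omega)}+\sqrt\lambda\,\|w\|_{H^\tau(\R^d)}\right\}+\sqrt\lambda\,\|f\|_{C^M(\R^d)}\;,
$$
where $w\in H^\tau(\R^d)$ and $w=g$ on $\partial\Omega$. Since $C_c^\infty(\Omega)$ is dense in $H^1_0(\Omega)$, we always have $\mathcal E_M(\lambda)\to0$ as $\lambda\to0$. If $u\in H^\tau(\Omega)$, then $\mathcal E_M(\lambda)=O(\sqrt\lambda)$. Our main result is the following.

\begin{theorem}\label{random}
Let $1/d<\gamma<1$. There are $M,n_0\in\mathbb N$ and $\eta,\lambda_0,C>0$, depending only on $\Omega,\sigma,\gamma$, with the following property. Let $n\ge n_0$ and $n^\gamma\le\varepsilon\le\lambda_0n$, and let $P_1,\dots,P_n$ be i.i.d.\ with density $\sigma$. Consider the finite sets $\cQ\subset\partial\Omega$ such that
\begin{itemize}
\item[(B1)] every point of $\partial\Omega$ is within distance $\eta\ell$ of $\cQ$;
\item[(B2)] every point of $\cQ$ is at distance at least $\varepsilon^{-1}\log^2n$ from all other centers.
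\end{itemize}
With probability at least $1-n^{-2}$ such sets exist, and for all of them $K_n$ is nonsingular, $\|K_n^{-1}\|_\infty\le n^C$, and
\begin{equation}\label{err}
\|u-u_N\|_{H^1(\Omega)}+\sqrt\lambda\,\|u_N\|_{H^\tau(\Omega)}\le C\,\mathcal E_M(\lambda)\quad\text{for all }f,g\;.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Let $\{P_i\}$ be an i.i.d.\ sequence with density $\sigma$, let $\gamma,\eta$ be as above, and let $\varepsilon_n$ and $\cQ_n$ be used together with $P_1,\dots,P_n$.
\begin{itemize}
\item[(i)] If $n^\gamma\le\varepsilon_n=o(n)$ and (B1), (B2) hold for large $n$, then a.s.\ $u_N\to u$ in $H^1(\Omega)$. If $u\in H^\tau(\Omega)$, the convergence is also uniform, and $\|u-u_N\|_{H^1(\Omega)}=O(\sqrt{\varepsilon_n/n})$.
\item[(ii)] If $n^\gamma\le\varepsilon_n=o(n)$ with $\gamma>2/(d+1)$, and $\cQ_n$ is any maximal $\eta\ell$-separated subset of $\partial\Omega$ fixed before the $P_i$ are drawn, then the conclusions of (i) hold in probability.
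\item[(iii)] Let $\varepsilon_n=\lambda n$ with $\lambda\in(0,1]$ fixed, let (B2) hold for large $n$, and let the fill distance of $\cQ_n$ in $\partial\Omega$ tend to $0$. If $f$ is not real analytic in $\Omega$, then a.s.\ no subsequence of solutions of (\ref{coll}) converges to $u$ in $H^1(\Omega)$.
\end{itemize}
\end{corollary}

Randomness enters only through some counting properties, which we now isolate. Let $b(x)=\dist(x,\partial\Omega)$, and let $\cD_\rho$ be the family of half-open cubes of the lattice $\rho\mathbb Z^d$. Take $\kappa\in\mathbb N$ and $\eta\in\{1/2,1/4,\dots\}$, and put $q=\eta\ell$. We call the centers \emph{$(\kappa,\eta)$-admissible} if the following conditions hold for some $r\in(0,q]$. A center is called \emph{isolated} if its distance from all other centers is at least $r$.
\begin{itemize}
\item[(A1)] Every point of $\partial\Omega$ is within distance $q$ of $\cQ$, and all points of $\cQ$ are isolated.
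\item[(A2)] Any ball of radius $r$ contains at most $\kappa$ points of $\cP$. For $r\le\rho\le q$, any ball of radius $\rho$ contains at most $\kappa n(\rho^d+q^{d-1}r)$ points of $\cP$, and any ball of radius $q$ contains at most $\kappa nq^{d-1}\rho$ points $P\in\cP$ with $b(P)\le\rho$.
\item[(A3)] If $T\in\cD_{\eta q}$ and $T\subset\Omega$, then $|\#(\cP\cap T)-n\int_T\sigma|\le\eta n|T|$, and at most $\eta n|T|$ points of $\cP\cap T$ are not isolated.
\end{itemize}

\begin{theorem}\label{determ}
Let $\kappa\in\mathbb N$ and $M=\kappa+2d$. There are $\eta_0,\lambda_0\in(0,1)$ and $C>0$, depending only on $\Omega,\sigma,\kappa$, such that if $\lambda\le\lambda_0$ and the centers are $(\kappa,\eta)$-admissible for some $\eta\le\eta_0$, then $K_n$ is nonsingular and (\ref{err}) holds. Moreover $\|K_n^{-1}\|_\infty\le C\lambda^{-1/2}s^{-2M}$, if $s\le1$ is a lower bound for the distances between centers.
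\end{theorem}

For example, let $\cP=h\mathbb Z^d\cap\Omega$ with $h$ small, and fix $\theta\in(0,1]$. Suppose that $\cQ$ has fill distance at most $h/\theta$ and that its points are at distance at least $\theta h$ from all other centers. Take $\sigma=1/|\Omega|$ and $r=\theta h$. Then $nh^d=|\Omega|+O(h)$, and (A1)--(A3) hold with $\kappa=\kappa(\Omega,\theta)$ as soon as $\ell/h$ is large in terms of $\eta$. Since $(\ell/h)^{d-1}=\varepsilon h/(nh^d)$, Theorem \ref{determ} applies to $\varepsilon=\Lambda/h$ for every sufficiently large constant $\Lambda$. The $H^1$ error is then $O(h^{(d-1)/2})$ for $u\in H^\tau(\Omega)$.

\subsection{Notation and preliminary estimates}

Until the end of the proof of Theorem \ref{determ}, the centers are $(\kappa,\eta)$-admissible, $\lambda\le1$, and $\eta$ is small in terms of $\Omega,\sigma,\kappa$. Constants in $\lesssim$ and $\asymp$ depend only on $\Omega,\sigma,\kappa$, and \emph{not on $\eta$}. A \emph{dyadic} length is one of the form $2^j\ell$, $j\in\mathbb Z$. The concentric dilate of a cube $T$ by a factor $a$ is $aT$, and $T^*=200d\,T$. A \emph{cutoff at scale $\rho$} is a smooth function with derivatives of order $j$ bounded by $C_j\rho^{-j}$. We write $\mu(v)=\int v\,d\mu$ and $\hat\mu(\xi)=\int e^{-ix\cdot\xi}d\mu(x)$, and we abbreviate $\|f\|=\|f\|_{C^M(\R^d)}$.

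We use three standard properties of Lipschitz domains. If a cube $T$ of side $\rho\le1$ meets $\Omega$, then $3T\cap\Omega$ contains a ball $B_T$ of radius $\asymp\rho$. For such a cube, $|\{x\in T:b(x)\le t\}|\lesssim\rho^{d-1}t$. Finally, Hardy's inequality $\|v/b\|_{L^2(\Omega)}\lesssim\|\nabla v\|_{L^2(\Omega)}$ holds in $H^1_0(\Omega)$.

We also use that $\sum_{j\in\mathbb Z^d}\|\psi(\cdot-j)y\|_{H^a}^2\le C_{\psi,a}\|y\|_{H^a}^2$ for $\psi\in C_c^\infty$ and $a\ge0$. This is clear for integer $a$, and follows by interpolation otherwise. It allows us to sum squared Sobolev embeddings over the cubes of a lattice, which we call \emph{localization}.

Put $c=1/\varepsilon$, so that $\lambda=1/(cn)$, and
$$
\varphi(x)=\sqrt{c^2+|x|^2}\;,\qquad k=\Delta\varphi=(d-1)\varphi^{-1}+c^2\varphi^{-3}\;.
$$
Then $u_N=\varphi*\nu$ for a real measure $\nu=\sum_za_z\delta_z$ carried by the centers, and
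$$
k(0)/n=d\lambda\;,\qquad|\partial^\alpha k(x)|\le C_\alpha(c+|x|)^{-1-|\alpha|}\;.
$$
The formula for the Fourier transform of the MQ \cite[Thm.~8.15]{W05} gives
\begin{equation}\label{FT}
\varphi(x)=c+\int\frac{1-\cos x\cdot\xi}{|\xi|^{d+1}}\,\Theta(c|\xi|)\,d\xi\;,\qquad
k(x)=\int\frac{\cos x\cdot\xi}{|\xi|^{d-1}}\,\Theta(c|\xi|)\,d\xi\;.
\end{equation}
Here $\Theta(t)$ is a positive multiple of $t^\tau\mathsf K_\tau(t)$, with $\mathsf K_\tau$ the modified Bessel function. It is continuous and positive on $[0,\infty)$ and decays exponentially.

Applying (A2) to a ball of radius $r$ around $P_1$ we get $1\le2\kappa nq^{d-1}r$, that is
\begin{equation}\label{scales}
c\le2\kappa\eta^{d-1}r\;,\qquad\text{while}\qquad r\le q\le\ell\le1\;,\quad q^{d-1}=\eta^{d-1}\lambda\;.
\end{equation}
Join two centers if their distance is less than $r'=r/(100\kappa)$, and call the connected components \emph{clusters}. By (A1) and (A2), a cluster has at most $\kappa$ points and diameter at most $r/100$. Each boundary center is a cluster by itself; the other clusters are called interior. Choose a point $x_A$ in each cluster $A$. For $A\ne A'$ we have $|x_A-x_{A'}|\asymp\dist(A,A')\ge r'\ge10c$. Summing (A2) over dyadic shells gives, for every $x$,
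\begin{equation}\label{pot}
\frac1n\sum_{P\in\cP:\ r'\le|P-x|\le10dq}\frac1{|P-x|}\lesssim q^{d-1}\;.
\end{equation}
Moreover, a ball of radius $t\ge q$ contains $\lesssim nt^d$ points of $\cP$.

Points within a cluster can be arbitrarily close, so we do not estimate individual coefficients. If $\mu_A$ is the restriction of a measure $\mu$ to $A$, we put $J=\kappa+d$ and
$$
[\mu_A]=\sup_{|\xi|\le1/c}|\hat\mu_A(\xi)|\;,\qquad|v|_A=\max_{|\alpha|\le J}\ \sup_{\dist(x,A)\le c}c^{|\alpha|}|\partial^\alpha v(x)|\;.
$$

\begin{lemma}\label{clusters}
For every real measure $\mu$ carried by the centers and every $v\in C^J$,
\begin{gather}
|\mu_A(v)|\lesssim[\mu_A]\,|v|_A\;,\qquad[\mu_A]^2\lesssim c\,\mu_A(k*\mu_A)\;,\label{one}\\
\sum_A[\mu_A]^2\lesssim c^d\int_{1\le c|\xi|\le4}|\hat\mu|^2\,d\xi\;.\label{ingham}
\end{gather}
\end{lemma}

\begin{pf}
The Tur\'an--Nazarov inequality \cite{N94} states that a sum $p$ of at most $\kappa$ exponentials with purely imaginary exponents satisfies $\sup_I|p|\le(C|I|/|I'|)^{\kappa-1}\sup_{I'}|p|$, for every interval $I$ and every subset $I'\subset I$ of positive measure. On lines through the origin it gives $|\hat\mu_A(\xi)|\lesssim(1+c|\xi|)^{\kappa-1}[\mu_A]$. Let $\chi$ be a cutoff at scale $c$, equal to $1$ on $A$ and supported within $c$ of $A$. Then $|\widehat{\chi v}(\xi)|\lesssim c^d(1+c|\xi|)^{-J}|v|_A$, and Parseval's formula gives the first bound in (\ref{one}).

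Every ray issuing from a point $\xi$ with $c|\xi|\le1$ crosses the annulus $2\le c|\cdot|\le3$ in a segment of length at least $1/c$, at distances from $\xi$ between $1/c$ and $4/c$. Apply the same inequality, with $I'$ the part of this segment where $|\hat\mu_A|^2$ is at most twice its mean. Integrating over the rays, we obtain
$$
[\mu_A]^2\lesssim c^d\int_{2\le c|\xi|\le3}|\hat\mu_A|^2\,d\xi\;.
$$
Together with (\ref{FT}), this proves the second bound in (\ref{one}).

Finally, let $0\le\psi\le1$ be smooth and even, supported in $1\le|\xi|\le4$ and equal to $1$ on $2\le|\xi|\le3$. Then
$$
c^d\int|\hat\mu|^2\psi(c\xi)\,d\xi=\sum_{A,A'}\iint\hat\psi\Big(\frac{x-y}c\Big)\,d\mu_A(x)\,d\mu_{A'}(y)\;.
$$
The diagonal terms are $\gtrsim[\mu_A]^2$. By (\ref{one}) in each variable, the others are $\lesssim[\mu_A][\mu_{A'}](c/|x_A-x_{A'}|)^{d+1}$ in modulus. Their sum is $\lesssim(c/r')^{d+1}\sum_A[\mu_A]^2$, which is absorbed in view of (\ref{scales}).
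\end{pf}

With $W(\xi)=(1+|\xi|)^{d+1}(1+c|\xi|)^{2M-d-1}$, define the dual norms
$$
\|v\|_V^2=\int|\hat v|^2W\asymp\|v\|_{H^\tau}^2+c^{2(M-\tau)}|v|_{H^M}^2\;,\qquad\|\nu\|_*^2=\int|\hat\nu|^2W^{-1}\;.
$$
Thus $|\nu(v)|\lesssim\|\nu\|_*\|v\|_V$ and $\|v\|_V\lesssim\|v\|_{H^M}$. The local size of $\nu$ on a cube $T\in\cD_\rho$ is measured by
$$
S(T)=\sup\{|\nu(F)|:\ F\in C_c^\infty(3T),\ \rho^{|\alpha|}|\partial^\alpha F|\le1\text{ for }|\alpha|\le M\}\;.
$$
By a partition of unity, every smooth $F$ satisfies
\begin{equation}\label{pu}
|\nu(F)|\lesssim\sum_{T\in\cD_\rho}S(T)\max_{|\alpha|\le M}\sup_{3T}\rho^{|\alpha|}|\partial^\alpha F|\;.
\end{equation}
Fix $\zeta\in C_c^\infty(\R^d)$ equal to $1$ near $\overline\Omega$.

\begin{lemma}\label{norms}
For $u_N=\varphi*\nu$ we have, with $C_1,C_2\asymp1$,
\begin{gather}
\|\nu\|_*^2\le-C_1\nu(u_N)+C_2\|u_N\|_{L^2(\Omega)}^2\;,\qquad\|\zeta u_N\|_V\lesssim\|\nu\|_*\;,\label{native}\\
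\sum_\rho\rho\sum_{T\in\cD_\rho}S(T)^2\lesssim\|\nu\|_*^2\;,\label{square}
\end{gather}
where $\rho$ runs over the dyadic lengths in $[c,1+\operatorname{diam}\Omega]$.
\end{lemma}

\begin{pf}
Sobolev's embedding on balls of radius $c$ gives $\sum_A|v|_A^2\lesssim c^{-d}\int|\hat v|^2(1+c|\xi|)^{2M}$. By (\ref{one}) and duality, $c^d\int|\hat\nu|^2(1+c|\xi|)^{-2M}\lesssim\sum_A[\nu_A]^2$. Hence, by (\ref{ingham}),
$$
\|\nu\|_*^2\lesssim\int_{c|\xi|\le4}|\hat\nu|^2(1+|\xi|)^{-d-1}\,d\xi\;.
$$
Fix a probability density $\psi\in C_c^\infty(\Omega)$, and put $a=\nu(1)$ and $\nu_0=\nu-a\psi\,dx$. Since $\nu_0(1)=0$, (\ref{FT}) shows that the last integral is $\lesssim-\nu_0(\varphi*\nu_0)+a^2$. On the other hand,
$$
-\nu(u_N)=-\nu_0(\varphi*\nu_0)+a^2\int\psi\,(\varphi*\psi)-2a\int\psi\,u_N\;.
$$
The coefficient of $a^2$ is $\gtrsim1$, because $\varphi(x)\ge|x|$. Young's inequality gives the first bound in (\ref{native}).

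Next write $\varphi=\varphi_0-\varphi_1$, where $\varphi_1(x)=\int_{|\xi|\ge1}\cos(x\cdot\xi)|\xi|^{-d-1}\Theta(c|\xi|)\,d\xi$. Since $|\hat\varphi_1|\lesssim W^{-1}$, we have $\|\varphi_1*\nu\|_V\lesssim\|\nu\|_*$. Multiplication by $\zeta$ is bounded in $\|\cdot\|_V$ uniformly in $c$, because $W(\xi+\xi')\le W(\xi)(1+|\xi'|)^{2M}$. The derivatives of $\varphi_0$ are locally bounded uniformly in $c$, so $|\partial^\alpha(\varphi_0*\nu)(x)|=|\nu(\zeta\,\partial^\alpha\varphi_0(x-\cdot))|\lesssim\|\nu\|_*$ on $\supp\zeta$ for $|\alpha|\le M$. This proves the second bound.

Testing $\nu$ on linear combinations of the functions in the definition of $S(T)$, whose supports have bounded overlap, we get
$$
\sum_{T\in\cD_\rho}S(T)^2\lesssim\rho^d\int|\hat\nu|^2(1+\rho|\xi|)^{-2M}\,d\xi\;.
$$
Now (\ref{square}) follows from $\sum_\rho\rho^{d+1}(1+\rho|\xi|)^{-2M}\lesssim W(\xi)^{-1}$.
\end{pf}

\subsection{Collocation as a perturbed Galerkin method}

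In this subsection $u_N=\varphi*\nu$ is any trial function with $\Delta u_N=f$ on $\cP$. Put
$$
e=u_N-u\;,\qquad G=k*\nu-f\;,\qquad E=\|\nabla e\|_{L^2(\Omega)}+\sqrt\lambda\,(\|\nu\|_*+\|f\|)\;.
$$
Then $G=\Delta e$ in $\Omega$ and $G=0$ on $\cP$. Test functions are measured by
$$
\en v^2=\|v\|_{H^1(\Omega)}^2+\lambda\|v\|_V^2\;.
$$
The core of the paper is the following estimate.

\begin{proposition}\label{galerkin}
For every $v\in H^M(\R^d)$ vanishing on $\cQ$,
\begin{equation}\label{gal}
\left|\int_\Omega\nabla e\cdot\nabla(\sigma v)\,dx-d\lambda\,\nu(v)\right|\lesssim\eta^{1/4}E\,\en v\;.
\end{equation}
\end{proposition}

We need two more lemmas. The first is a discrete Caccioppoli inequality.

\begin{lemma}\label{cacc}
We have $\ \lambda^2n\sum_{A:\,b(x_A)\ge q}b(x_A)^2[\nu_A]^2\lesssim E^2$.
\end{lemma}

\begin{pf}
Let $\vartheta_0$ be an even smooth probability density supported in $B(0,1/(8M))$, and define $\vartheta$ by $1-\hat\vartheta=(1-\hat\vartheta_0)^M$. Then $\vartheta\in C_c^\infty(B(0,1/8))$ has integral $1$ and vanishing moments of orders $1,\dots,2M-1$. Moreover $1-\hat\vartheta\ge0$, and $1-\hat\vartheta(\xi)\gtrsim1$ for $|\xi|\ge1$. For dyadic $t\in[q,\operatorname{diam}\Omega]$ put $\vartheta_t=t^{-d}\vartheta(\cdot/t)$ and $k_t=k-k*\vartheta_t$. Using local integrability of $1/|x|$ for $|x|\le t$, and Taylor's formula for $|x|>t$, we get
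\begin{equation}\label{kt}
|\partial^\alpha k_t(x)|\lesssim(c+|x|)^{-1-|\alpha|}(1+|x|/t)^{-M}\;,\qquad|\alpha|\le2M\;.
\end{equation}
Let $\chi=\chi_t$ be a cutoff at scale $t$, equal to $1$ on $\Omega\cap\{t/2\le b\le3t\}$ and supported in $\Omega\cap\{t/4\le b\le4t\}$. On its support $G=k_t*\nu+\Delta(e*\vartheta_t)+(f*\vartheta_t-f)$. Since $\nu(\chi^2G)=0$ and $k_t$ is even,
\begin{equation}\label{ident}
(\chi\nu)(k_t*(\chi\nu))=-\tfrac12I_t-\nu(\chi^2\Delta(e*\vartheta_t))-\nu(\chi^2(f*\vartheta_t-f))\;,
\end{equation}
where $I_t=\iint(\chi(x)-\chi(y))^2k_t(x-y)\,d\nu(x)\,d\nu(y)$. By (\ref{FT}) and (\ref{ingham}), the left-hand side is $\gtrsim c^{-1}Y_t^2$, with $Y_t^2=\sum_A[\chi\nu_A]^2$.

To bound $I_t$, split $k_t$ by radial cutoffs into pieces indexed by dyadic $\rho\in[c,t]$. By (\ref{kt}), the piece with index $\rho<t$ is supported in $|x|\le2\rho$ and has derivatives of order $j$ bounded by $C\rho^{-1-j}$. For the last piece the bound is $Ct^{-1-j}(1+|x|/t)^{-M}$. For $|x-y|\le2\rho$, the derivatives of order $j\ge0$ of $\chi(x)-\chi(y)$ are $\lesssim(\rho/t)\rho^{-j}$. Applying (\ref{pu}) in both variables, we find
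$$
t^2|I_t|\lesssim\sum_{c\le\rho<t}\rho\sum_{\substack{T\in\cD_\rho\\ \dist(T,\supp\chi_t)\lesssim\rho}}S(T)^2+t\sum_{T\in\cD_t}S(T)^2\;.
$$
A given cube $T$ occurs for only boundedly many $t$, since then $t\asymp\rho+\dist(T,\partial\Omega)$. Thus $\sum_tt^2|I_t|\lesssim\|\nu\|_*^2$ by (\ref{square}).

If $A$ meets $\supp\chi$, then $|\chi\Delta(e*\vartheta_t)|_A\lesssim t^{-1-d/2}\|\nabla e\|_{L^2(B(x_A,t/6))}$. These balls lie in $\Omega_t=\Omega\cap\{t/20\le b\le5t\}$ and overlap $\lesssim nt^d$ times. By (\ref{one}), the second term on the right of (\ref{ident}) is therefore $\lesssim Y_t\sqrt n\,t^{-1}\|\nabla e\|_{L^2(\Omega_t)}$ in modulus. The third is $\lesssim\|\nu\|_*\|f\|$, because $|\partial^\alpha(f*\vartheta_t-f)|\lesssim t^{M-|\alpha|}\|f\|$ for $|\alpha|\le M$. Young's inequality now yields
$$
c^{-1}t^2Y_t^2\lesssim t^2|I_t|+cn\|\nabla e\|_{L^2(\Omega_t)}^2+t^2\|\nu\|_*\|f\|\;.
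$$
Multiply by $\lambda=1/(cn)$ and sum over $t$. The claim follows, since $\chi_t\nu_A=\nu_A$ when $t\le b(x_A)\le2t$.
\end{pf}

Let $\cT$ be the set of cubes of $\cD_q$ that meet $\Omega$, and put
$$
\cS=\{T\in\cT:\dist(T,\partial\Omega)\le40dq\}\;,\qquad\cI=\{T\in\cT:\dist(T,\partial\Omega)\ge5dq\}\;.
$$
For $T\in\cD_q$ let $b_T=q+\dist(T,\partial\Omega)$. From now on $\chi$ is a cutoff at scale $q$, supported in $\Omega\cap\{b\ge20dq\}$ and equal to $1$ on $\Omega\cap\{b\ge30dq\}$. For $v\in H^M(\R^d)$ vanishing on $\cQ$, we set $v_1=\chi v$, $v_0=v-v_1$, and
$$
m_T=\sup_{3T}|v_1|\;,\qquad\omega_T=q^{1/2}\left(\|\nabla v\|_{L^{2d}(T^*)}+c^{M-\tau}|v|_{H^M(T^*)}\right)\;.
$$
Morrey's inequality on $T^*$ and Sobolev's embedding on balls of radius $c$ give
\begin{equation}\label{morrey}
|v(x)-v(y)|\lesssim\Big(\frac{|x-y|}q\Big)^{1/2}\omega_T\;,\qquad c^{|\alpha|}|\partial^\alpha v(x)|\lesssim\Big(\frac cq\Big)^{1/2}\omega_T\;,
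\end{equation}
for $x\in3T$, $y\in T^*$ and $1\le|\alpha|\le J$. If $T\in\cS$, then by (A1) the point of $\cQ$ nearest to any $x\in3T$ lies in $T^*$, so $|v|\lesssim\omega_T$ on $3T$. If $T\in\cT\setminus\cS$, then $\chi=1$ on $3T$. In both cases the oscillation of $v_1$ on $3T$ is $\lesssim\omega_T$, and $|v_1|_A\lesssim m_T+\omega_T$ for $x_A\in T$.

\begin{lemma}\label{test}
We have
$$
\|v_0\|_{H^1(\Omega)}^2+q^d\sum_{T\in\cT}\frac{\omega_T^2}{b_T^2}\lesssim\eta^{1/2}\en v^2\;,\qquad q^d\sum_{T\in\cT}\frac{m_T^2}{b_T^2}\lesssim\en v^2\;.
$$
\end{lemma}

\begin{pf}
Let $U$ run over the cubes of $\cD_\ell$ that meet $\Omega$. Split $\nabla v=y_0+y_1$ into the frequencies $|\xi|\le1/\ell$ and $|\xi|>1/\ell$. The embedding $H^{(d-1)/2}\subset L^{2d}$, localized at scale $\ell$, gives
$$
\|y_1\|_{L^2}^2+\ell^{d-1}\sum_U\|y_1\|_{L^{2d}(U^*)}^2\lesssim\int|\hat y_1|^2(1+\ell|\xi|)^{d-1}\lesssim\lambda\|v\|_{H^\tau}^2\;.
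$$
By the Bramble--Hilbert lemma and equivalence of norms on polynomials,
$$
\ell^{d-1}\|y_0\|_{L^{2d}(U^*)}^2\lesssim\|y_0\|_{L^2(B_U)}^2+\ell^{2d}|y_0|_{H^d(U^*)}^2\;.
$$
Since $B_U\subset\Omega$ and $\ell^{2d}|y_0|_{H^d(\R^d)}^2\lesssim\lambda\|v\|_{H^\tau}^2$, we obtain $\lambda\sum_U\|\nabla v\|_{L^{2d}(U^*)}^2\lesssim\en v^2$.

For $t\ge q$, each $U$ contains $\lesssim(\ell/q)^d\min(1,t/\ell)$ cubes $T\in\cT$ with $b_T\le t$. H\"older's inequality for the sum over these cubes gives
$$
q^{d-2}\sum_{b_T\le t}\omega_T^2\lesssim\min(1,t/\ell)^{1-1/d}\,\lambda\sum_U\|\nabla v\|_{L^{2d}(U^*)}^2+q^{d-1}\|v\|_V^2\lesssim(t/\ell)^{1/2}\en v^2\;.
$$
Multiplying by $(q/t)^2$ and summing over dyadic $t\ge q$, we get the bound for $\omega_T$. The bound for $v_0$ follows, since $\|v_0\|_{H^1(T)}^2\lesssim q^{d-2}\omega_T^2$ for $T\in\cS$. Finally $m_T\lesssim q^{-d/2}\|v_1\|_{L^2(T)}+\omega_T$, and Hardy's inequality applies to $v_1\in H^1_0(\Omega)$.
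\end{pf}

\begin{pf}[Proof of Proposition \ref{galerkin}]
For $T\in\cD_q$ define
$$
Z_T^2=nq^d\sum_{A\cap5T\ne\emptyset}[\nu_A]^2\;,\qquad S^*(T)=\sum_{T'\in\cD_q}\Big(1+\frac{\dist(T,T')}q\Big)^{-M}S(T')\;.
$$
For $T\in\cI$ we have $S(T)\lesssim\sum_{A\cap5T\ne\emptyset}[\nu_A]\lesssim Z_T$. For $T\notin\cI$, either $S(T)=0$ or $b_T\lesssim q$. Lemma \ref{cacc} and (\ref{square}) therefore give
\begin{equation}\label{ZS}
\lambda^2q^{-d}\sum_{T\in\cI}b_T^2Z_T^2\lesssim E^2\;,\qquad q^{d-2}\sum_{T\in\cD_q}b_T^2S^*(T)^2\lesssim\eta^{d-1}E^2\;.
\end{equation}
In the second bound we passed from $S$ to $S^*$ by Young's convolution inequality, using $b_T\lesssim b_{T'}(1+\dist(T,T')/q)$ and $M-1>d$.

\vskip0.1cm\noindent\emph{Step 1: the interior part $v_1$.}
Let $T\in\cD_q$ be such that $3T$ meets $\supp\chi$, so that $T\in\cI$. Let $\cP_T$ be the set of isolated points in $T$. By (A3) and Markov's inequality, all polynomials $p$ of degree at most $2M$ satisfy
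$$
\Big|\frac1n\sum_{P\in\cP_T}p(P)-\int_T\sigma p\Big|\lesssim\eta q^d\sup_T|p|\;.
$$
Hence $n^{-1}\sum_{\cP_T}p(P)^2\asymp q^d\sup_T|p|^2$ for $\deg p<M$. There is thus a polynomial $p_T$ of degree less than $M$ such that the measure
$$
R_T=\frac1n\sum_{P\in\cP_T}p_T(P)\,\delta_P-\sigma v_1\mathbf 1_T\,dx
$$
annihilates all polynomials of degree less than $M$. Testing it on $p_T-v_1(x)$, for fixed $x\in T$, we get $\sup_T|p_T-v_1(x)|\lesssim\operatorname{osc}_Tv_1+\eta m_T$. Therefore
\begin{equation}\label{pT}
|p_T|\lesssim m_T\;,\qquad|p_T-v_1|\lesssim\omega_T+\eta m_T\qquad\text{on }T\;.
\end{equation}
Since $G=0$ on $\cP$,
$$
-\int_T\sigma v_1G=R_T(G)=\nu(k*R_T)-R_T(f)\;,\qquad|R_T(f)|\lesssim q^{d+M}m_T\|f\|\;.
$$
Let $\zeta_T$ be a cutoff at scale $q$, equal to $1$ on $3T$ and supported in $5T$. Outside $3T$, Taylor's formula gives $|\partial^\alpha(k*R_T)(x)|\lesssim q^{d+M}m_T\dist(x,T)^{-1-M-|\alpha|}$. By (\ref{pu}),
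$$
|\nu((1-\zeta_T)\,k*R_T)|\lesssim q^{d-1}m_TS^*(T)\;.
$$
In $\nu(\zeta_T\,k*R_T)$, the interaction of each $P\in\cP_T$ with itself contributes exactly $d\lambda\,a_Pp_T(P)$. By (\ref{one}), (\ref{pot}) and $\int_T|x-y|^{-1}dy\lesssim q^{d-1}$, all other interactions together are
$$
\lesssim q^{d-1}m_T\sum_{A\cap5T\ne\emptyset}[\nu_A]\lesssim\eta\lambda\,m_TZ_T\;.
$$
By (A3), at most $\eta nq^d$ clusters with $x_A\in T$ are not isolated points. Using (\ref{pT}) for the isolated points, and (\ref{one}) with the Cauchy--Schwarz inequality for the others, we get
$$
\Big|\sum_{P\in\cP_T}a_Pp_T(P)-\sum_{x_A\in T}\nu_A(v_1)\Big|\lesssim(\omega_T+\eta^{1/2}m_T)Z_T\;.
$$
Altogether,
$$
\Big|\int_T\sigma v_1G+d\lambda\sum_{x_A\in T}\nu_A(v_1)\Big|\lesssim\lambda(\omega_T+\eta^{1/2}m_T)Z_T+q^{d-1}m_TS^*(T)+q^{d+M}m_T\|f\|\;.
$$
Sum over $T$ by the Cauchy--Schwarz inequality with weights $b_T^{\pm1}$, using Lemma \ref{test}, (\ref{ZS}) and $q^M\le\eta\sqrt\lambda$. Since $\int\sigma v_1G=-\int\nabla e\cdot\nabla(\sigma v_1)$, we conclude that
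$$
\Big|\int_\Omega\nabla e\cdot\nabla(\sigma v_1)-d\lambda\,\nu(v_1)\Big|\lesssim\eta^{1/4}E\,\en v\;.
$$

\noindent\emph{Step 2: the boundary part $v_0$.}
By Lemma \ref{test}, $|\int_\Omega\nabla e\cdot\nabla(\sigma v_0)|\lesssim\eta^{1/4}E\en v$. It remains to bound $\lambda\nu(v_0)$, to which only interior clusters contribute. For these put
$$
t_A=\min\{q,\dist(x_A,\cQ)\}\ge r\;,\qquad X_T=\sum_{A\text{ interior},\ x_A\in T}(t_A/q)^{1/2}[\nu_A]\;.
$$
If $x_A\in T\in\cS$, then $|v_0|_A\lesssim(t_A/q)^{1/2}\omega_T$ by (\ref{morrey}). Hence $|\nu(v_0)|\lesssim\sum_{\cS}X_T\omega_T$. By Lemma \ref{test}, it suffices to prove that
\begin{equation}\label{strip}
\lambda^2q^{2-d}\sum_{T\in\cS}X_T^2\lesssim E^2\;.
\end{equation}

Fix an interior cluster $A$ with $x_A\in T\in\cS$. By (\ref{one}), the moments $\nu_A(((x-x_A)/q)^\alpha)$, $|\alpha|<M$, are $\lesssim[\nu_A]$. We can thus choose $\psi_A\in C_c^\infty(B_T)$ with the same moments and with $|\partial^\alpha\psi_A|\lesssim q^{-d-|\alpha|}[\nu_A]$. Put $R_A=\nu_A-\psi_A\,dx$ and $F=k*R_A$. Since $\nu_A(G)=0$, we have $\nu(F)=R_A(f)+\int\nabla\psi_A\cdot\nabla e$, whence
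\begin{equation}\label{nuF}
|\nu(F)|\lesssim[\nu_A]\left(q^M\|f\|+q^{-1-d/2}\|\nabla e\|_{L^2(B_T)}\right)\;.
\end{equation}
Let $\zeta_A$ be a cutoff at scale $t_A$, equal to $1$ on $B(x_A,t_A/4)$ and supported in $B(x_A,t_A/2)$. We split
$$
\nu(F)=\nu_A(F)+\sum_{A'\ne A}\nu_{A'}(\zeta_AF)+\nu((1-\zeta_A)F)\;.
$$
The first term is $\nu_A(k*\nu_A)+O([\nu_A]^2/q)\gtrsim c^{-1}[\nu_A]^2$, by (\ref{one}) and (\ref{scales}). The clusters contributing to the second term are interior and satisfy $|x_A-x_{A'}|\le0.51\,t_A$, so that $t_{A'}\asymp t_A$. We write $A'\sim A$ for them. Each contributes $\lesssim[\nu_A][\nu_{A'}]/|x_A-x_{A'}|$.

For the third term, (\ref{one}) and the vanishing moments of $R_A$ give
$$
|\partial^\alpha F(x)|\lesssim[\nu_A]\,|x-x_A|^{-1-|\alpha|}(1+|x-x_A|/q)^{-M}\qquad\text{for }|x-x_A|\ge t_A/4\;.
$$
Split $(1-\zeta_A)F$ into pieces supported in $B(x_A,2\rho)$ and smooth at scale $\rho$, for dyadic $\rho\in[t_A,q]$, and a remainder supported outside $B(x_A,q)$. Apply (\ref{pu}) to each piece. Let $S_\rho(x)$ be the sum of $S(U)$ over the cubes $U\in\cD_\rho$ such that $3U$ meets $B(x,2\rho)$. Combining the three terms with (\ref{nuF}), we obtain
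\begin{equation}\label{local}
\frac{[\nu_A]}c\lesssim\sum_{A'\sim A}\frac{[\nu_{A'}]}{|x_A-x_{A'}|}+\sum_{t_A\le\rho\le q}\frac{S_\rho(x_A)}\rho+L_T\;,
\end{equation}
where $L_T=q^{-1}S^*(T)+q^M\|f\|+q^{-1-d/2}\|\nabla e\|_{L^2(B_T)}$.

Multiply (\ref{local}) by $(t_A/q)^{1/2}/n$ and sum over $x_A\in T$. The left-hand side becomes $\lambda X_T$. By (\ref{pot}), the first term on the right gives $\lesssim q^{d-1}\sum_{T'\subset3T}X_{T'}$, with $T'\in\cD_q$. The last gives $\lesssim q^dL_T$. For the middle one, put
$$
\Gamma_T^2=\sum_{r\le\rho\le q}\rho\sum_{U\in\cD_\rho,\ U\subset T^*}S(U)^2\;.
$$
The two counting bounds in (A2) and the Cauchy--Schwarz inequality give
$$
\sum_{x_A\in T,\ t_A\le\rho}S_\rho(x_A)\lesssim(nq^{d-1}\rho)^{1/2}\big(n(\rho^d+q^{d-1}r)\big)^{1/2}\rho^{-1/2}\,\Gamma_T\;.
$$
So the middle term contributes at most a constant times
$$
q^{d-3/2}\,\Gamma_T\sum_{r\le\rho\le q}\big((\rho/q)^{d-1}+r/\rho\big)^{1/2}\lesssim q^{d-3/2}\,\Gamma_T\;.
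$$
We have shown that
$$
\lambda X_T\lesssim\eta^{d-1}\lambda\sum_{T'\subset3T}X_{T'}+q^{d-3/2}\Gamma_T+q^dL_T\;,\qquad T\in\cS\;.
$$
Square, multiply by $q^{2-d}$ and sum over $\cS$. By (\ref{square}), $q^{d-1}\sum_{\cS}\Gamma_T^2+q^{d+2}\sum_{\cS}L_T^2\lesssim E^2$. The terms with $T'\in\cS$ are absorbed, since $\eta$ is small. If $T'\notin\cS$ and $X_{T'}\ne0$, then $T'\in\cI$ and $X_{T'}\lesssim Z_{T'}$, so these terms are controlled by (\ref{ZS}). This proves (\ref{strip}).
\end{pf}

\subsection{Proofs of the main results}

\begin{pf}[Proof of Theorem \ref{determ}]
Let $u_N=\varphi*\nu$ be any solution of (\ref{coll}), and first take $w\in H^M(\R^d)$ with $w=g$ on $\cQ$. Then $v=\zeta u_N-w$ vanishes on $\cQ$. Put
$$
Y=\|v\|_{H^1(\Omega)}+\sqrt\lambda\,\|\nu\|_*\;,\qquad D=\|u-w\|_{H^1(\Omega)}+\sqrt\lambda\,(\|w\|_V+\|f\|)\;.
$$
By (\ref{native}), $E+\en v\lesssim Y+D$. Since $e=v+w-u$ in $\Omega$, Proposition \ref{galerkin} gives
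$$
\int_\Omega\nabla v\cdot\nabla(\sigma v)-d\lambda\,\nu(u_N)\le C\eta^{1/4}(Y+D)^2+CYD\;.
$$
By (\ref{native}) and the assumptions on $\sigma$, the left-hand side is at least $C^{-1}Y^2-C\|v\|_{L^2(\Omega)}^2-CD^2$. Hence, for small $\eta$ and all $\lambda\le1$,
\begin{equation}\label{garding}
Y\lesssim\|v\|_{L^2(\Omega)}+D\;.
\end{equation}

We remove the $L^2$ term by duality. The inverse Dirichlet Laplacian maps the unit ball of $L^2(\Omega)$ to a precompact subset of $H^1_0(\Omega)$, and $\sigma C_c^\infty(\Omega)$ is dense in $H^1_0(\Omega)$. So for each $\theta>0$ there are finitely many $z_j\in C_c^\infty(\Omega)$, depending only on $\Omega,\sigma,\theta$, such that
$$
\|y\|_{L^2(\Omega)}\le\theta\|y\|_{H^1(\Omega)}+\max_j\Big|\int_\Omega\nabla y\cdot\nabla(\sigma z_j)\Big|\qquad\text{for all }y\in H^1_0(\Omega)\;.
$$
Take $y=v_1=e+(u-w)-v_0$. Use Lemma \ref{test} for $v_0$, and (\ref{gal}) with test functions $z_j$, noting that $\lambda|\nu(z_j)|\le C_\theta\sqrt\lambda\,Y$. We get
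$$
\|v\|_{L^2(\Omega)}\le\big(C\theta+C_\theta(\eta^{1/4}+\sqrt\lambda)\big)Y+C_\theta D\;.
$$
Choosing first $\theta$, and then $\eta_0$ and $\lambda_0$, we deduce from (\ref{garding}) that
\begin{equation}\label{stab}
Y\lesssim D\;.
\end{equation}
For $f=g=w=0$ this forces $\nu=0$. Hence $K_n$ is nonsingular.

Now let $w\in H^\tau(\R^d)$ with $w=g$ on $\partial\Omega$. Let $y$ be the part of $w$ with frequencies $|\xi|>1/c$, and put
$$
\tilde w=w-y+z\;,\qquad z=\sum_{Q\in\cQ}y(Q)\,\psi((\cdot-Q)/c)\;,
$$
where $\psi\in C_c^\infty(B(0,1))$ and $\psi(0)=1$. The bumps are disjoint, so $\tilde w=g$ on $\cQ$. The embedding $H^\tau\subset L^\infty$, localized at scale $c$, gives $\sum_Q|y(Q)|^2\lesssim c\|w\|_{H^\tau}^2$. Therefore $\int|\hat z|^2(1+c|\xi|)^{2M}\lesssim c^{d+1}\|w\|_{H^\tau}^2$. It follows that
$$
\|\tilde w\|_V\lesssim\|w\|_{H^\tau}\;,\qquad\|\tilde w-w\|_{H^1}\lesssim c^{(d-1)/2}\|w\|_{H^\tau}\le\sqrt\lambda\,\|w\|_{H^\tau}\;.
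$$
Applying (\ref{stab}) with $\tilde w$, and using (\ref{native}), we obtain (\ref{err}).

Finally, any right-hand side with entries bounded by $1$ is interpolated by sums $f,g$ of disjoint bumps of radius $s/2$, with $\|f\|+\|g\|_{H^M}\lesssim s^{-M}$. Then $\|u\|_{H^1(\Omega)}\lesssim s^{-M}$, and (\ref{stab}) with $w=g$ gives $\|\nu\|_*\lesssim\lambda^{-1/2}s^{-M}$. Testing $\nu$ on a single bump gives $|a_z|\lesssim\lambda^{-1/2}s^{-2M}$ for each center $z$. The coefficient of $\phi_z$ is $ca_z$, and $c\le1$.
\end{pf}

\begin{lemma}\label{prob}
Let $1/d<\gamma<1$. There is $\kappa=\kappa(\Omega,\sigma,\gamma)$ such that, for each $\eta=2^{-j}$, $j\ge1$, the following holds when $n$ is large in terms of $\Omega,\sigma,\gamma,\eta$. If $n^\gamma\le\varepsilon\le n$ and $r=\varepsilon^{-1}\log^2n$, then $r\le\eta q/2$, and with probability at least $1-n^{-2}$ the i.i.d.\ points satisfy (A2) and (A3) and have mutual distances at least $n^{-3}$.
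\end{lemma}

\begin{pf}
Put $\beta=(\gamma d-1)/2>0$. For large $n$,
$$
nr^d\le n^{-\beta}\;,\qquad n\ell^d\ge n^{2\beta/(d-1)}\;,\qquad nq^{d-1}r=\eta^{d-1}\log^2n\;.
$$
In particular $r\le\eta q/2$. Two points are closer than $n^{-3}$ with probability $O(n^{-4})$. Some point has $\kappa$ others within distance $2r$ with probability at most $n(Cnr^d)^\kappa$, which is $O(n^{-4})$ if $\kappa\beta\ge5$.

By Chernoff's bound, a binomial variable with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$. For dyadic $\rho\in[r,q]$, apply this to the cubes of $\cD_\rho$, with $\mu=Cn(\rho^d+q^{d-1}r)$, and to the sets $T\cap\{b\le\rho\}$, $T\in\cD_q$, with $\mu=Cnq^{d-1}\rho$. Here $C\ge1$ depends only on $\Omega,\sigma$. Only polynomially many of these sets meet $\Omega$, and always $\mu\ge\eta^{d-1}\log^2n$. This gives (A2), with $\kappa$ independent of $\eta$.

For $T\in\cD_{\eta q}$, the number $n|T|$ grows at least like a positive power of $n$. The two-sided Chernoff bound gives the first part of (A3), and also $\#(\cP\cap3T)\le C'n|T|$, outside an event of superpolynomially small probability.

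For the second part, fix $T$ and expose the points in order. Call $P_i$ \emph{late} if it is within $r$ both of $T$ and of an earlier point, and at most $C'n|T|$ earlier points lie in $3T$. Given the earlier points, this has probability at most $Cr^dn|T|$. The number of late points is thus stochastically dominated by a binomial variable with mean at most $Cn^{-\beta}n|T|$. It exceeds $\eta n|T|/\kappa$ with superpolynomially small probability. On the events already considered, every non-isolated point of $T$ is within $r$ of a late point, so there are at most $\eta n|T|$ of them. Here isolation is measured within $\cP$; boundary centers satisfying (B2) do not affect it. A union bound concludes the proof.
\end{pf}

\begin{pf}[Proof of Theorem \ref{random}]
Take $\kappa$ from Lemma \ref{prob}, and then $M$, $\lambda_0$ and $\eta=2^{-j}\le\eta_0$ from Theorem \ref{determ}. Conditions (B1) and (B2) are exactly (A1). On the event of Lemma \ref{prob}, Theorem \ref{determ} thus applies to every such $\cQ$, with $s=n^{-3}$ and $\lambda\ge1/n$.

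To see that such sets exist, let $x\in\partial\Omega$. The surface measure of $\partial\Omega\cap B(x,q/4)$ is $\gtrsim q^{d-1}$. By (A2), the part of it within distance $r$ of $\cP$ has measure $\lesssim nq^{d-1}r\cdot r^{d-1}=o(q^{d-1})$. Hence any maximal $q/2$-separated subset of $\{x\in\partial\Omega:\dist(x,\cP)\ge r\}$ satisfies (B1) and (B2).
\end{pf}

\begin{pf}[Proof of Corollary \ref{cor}]
(i) By the Borel--Cantelli lemma, a.s.\ (\ref{err}) holds for all large $n$. If $u\in H^\tau(\Omega)$, then (\ref{err}) also shows that $u_N$ is bounded in $H^\tau(\Omega)$, which is compactly embedded in $C(\overline\Omega)$.

(ii) Condition (B1) holds, $m=O(n/\varepsilon_n)$, and the points of $\cQ_n$ are $r$-separated for large $n$. So (B2) fails with probability at most $Cmnr^d=O(n^2\varepsilon_n^{-d-1}\log^{2d}n)$, which tends to $0$.

(iii) By Lemma \ref{prob} with $\gamma=3/4$, there is $\kappa$ such that a.s., for every $\eta=2^{-j}$, the centers are $(\kappa,\eta)$-admissible for large $n$. Suppose that $u_N\to u$ in $H^1(\Omega)$ along a subsequence. Estimate (\ref{garding}), used with the function $\tilde w$ constructed from $w=g$, shows that $\|\nu\|_*$ is bounded. Hence $E$ is bounded. Since $\eta$ is arbitrary and $\lambda$ is fixed, (\ref{gal}) implies $\nu(z)\to0$ for all $z\in C_c^\infty(\Omega)$. Along a further subsequence, $\nu$ therefore converges weakly in $H^{-M}(\R^d)$ to a distribution $\nu_\infty$ supported on $\partial\Omega$. As $\varphi\to|\cdot|$ uniformly, $u=|\cdot|*\nu_\infty$ in $\Omega$. Then $u$ and $f=\Delta u$ are real analytic in $\Omega$, a contradiction.
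\end{pf}

\end{document}
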